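\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}
\usepackage[text={6.5in,8in},centering]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{finalremarks}{Final remarks}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\op}{\mathsf{A}}
\newcommand{\dual}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Metastability of the Halpern type Proximal Point Algorithm\\ and the modulus of convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the Halpern type proximal point algorithm for maximal monotone operators on a Banach space $X$ has a uniform rate of metastability if and only if $X$ is uniformly convex. No smoothness is needed. At accuracy $\eps$, with initial data bounded by $D$, our rate iterates the counterfunction $\lceil 1/\delta_X(\eps/8D)\rceil$ times, where $\delta_X$ is the modulus of convexity. In every uniformly convex space of dimension at least two, $\lfloor 1/(20\delta_X(8\eps/D))\rfloor$ iterations are necessary for small $\eps$. This strengthens a theorem of P.~Pinto in Hilbert spaces, where the number of iterations drops from order $\eps^{-4}$ to the optimal order $\eps^{-2}$. The conditions on the step sizes and on the errors are also weakened, and for nondecreasing step sizes the rate does not depend on them.\\

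\noindent {\em Keywords:} Proximal point algorithm; Metastability; Uniform convexity; Maximal monotone operators; Lower bounds.\\

\noindent {\it Mathematics Subject Classification 2020}: 47H05; 47J25; 46B20; 03F10.
\end{abstract}

\section{Introduction}

Let $\op$ be a maximal monotone operator, for the moment on a real Hilbert space, and suppose that its set of zeros $S$ is nonempty. The proximal point algorithm \cite{rock76} approaches $S$ by repeated application of the resolvents $J_\beta:=(Id+\beta\op)^{-1}$, but in general it converges only weakly \cite{guler}. A remedy, due to Kamimura and Takahashi \cite{kamimura} and to Xu \cite{xu}, is to pull each iterate towards the initial point. With weights $(\alpha_n)\subset\,]0,1[$, step sizes $(\beta_n)\subset\,]0,\infty[$ and errors $(e_n)$, this gives the Halpern type proximal point algorithm
\begin{equation}\label{hppa}\tag{HPPA}
x_{n+1}:=\alpha_nx_0+(1-\alpha_n)(J_{\beta_n}(x_n)+e_n).
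\end{equation}

\begin{theorem}[Xu {\cite[Theorem 5.1]{xu}}]\label{thm:xu}
The iteration \eqref{hppa} converges in norm to the projection of $x_0$ onto $S$, provided that
\[
{\rm (C1)}\ \lim\alpha_n=0,\qquad {\rm (C2)}\ \sum\alpha_n=\infty,\qquad {\rm (C3)}\ \lim\beta_n=\infty,\qquad {\rm (C4)}\ \sum\|e_n\|<\infty.
\]
\end{theorem}

No rate of convergence holds for all operators, so quantitative versions of this theorem are stated in terms of metastability \cite{tao,kbook}. Given $\eps>0$ and a counterfunction $f:\N\to\N$, call $n$ \emph{$(\eps,f)$-stable} if
\[
\forall i,j\in[n,f(n)]\ \left(\|x_i-x_j\|\le\eps\right).
\]
A rate of metastability is a bound $\Phi(\eps,f)$ on the least such $n$. By proof mining, Pinto \cite[Theorems 23 and 24]{pinto} obtained a rate for Theorem~\ref{thm:xu} which is uniform: it depends on $\op$ and $x_0$ only through an integer $D\ge\|x_0-p\|$, with $p\in S$. For $\eps=1/(k+1)$, it iterates a function built from $f$ at least $2^{16}D^4(k+1)^4$ times. Among its inputs are a rate of divergence and a pointwise upper bound for $(\beta_n)$.

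Several other rates have been found since. Under the condition $\inf\beta_n>0$, Kohlenbach \cite{k20} treated accretive operators in spaces that are both uniformly convex and uniformly smooth, analyzing a proof of Aoyama and Toyoda \cite{at}, and Sipo\c{s} \cite{sipos} treated CAT(0) spaces. Comonotone operators in Hilbert spaces are considered in \cite{k22}. Leu\c{s}tean and Pinto \cite{lp} obtained a quadratic number of iterations in Hilbert spaces, for a different range of parameters: $(\beta_n)$ has a finite positive limit and $(\alpha_n)$ is nonincreasing with $|\alpha_{n+1}-\alpha_n|/\alpha_n^2\to0$. In the recent rate of Dumitru and Leu\c{s}tean \cite{dl} for a generalized Halpern iteration, the number is again quartic.

For a monotone operator $\op:X\to2^{X^*}$ on a Banach space, the algorithm is formulated through the duality mapping, as in \eqref{bhppa} below. Kohsaka and Takahashi \cite{kt} introduced this form and proved its convergence in smooth, uniformly convex spaces when $\beta_n\to\infty$. Aoyama, Kimura and Kohsaka \cite{akk} allowed $\inf\beta_n>0$ if the norm is moreover uniformly G\^ateaux differentiable. The work closest to ours in this setting is that of Pischke and Kohlenbach \cite{pk}, who obtained a rate of metastability for uniformly Fr\'echet differentiable Bregman functions. For the square of the norm, this requires $X$ to be uniformly smooth.

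The aim of this paper is to determine in which Banach spaces Pinto's theorem holds, and how large the rate has to be in each of them. Let $\delta_X$ be the modulus of convexity of $X$ and let $D\ge\|x_0\|+\|p\|$. In every uniformly convex space we obtain (Theorem~\ref{main}) the rate
\begin{equation}\label{goal}
\Phi(\eps,f)=(\sigma\circ f)^{(K)}(\sigma(0)),\qquad K=\left\lceil\frac{1}{\delta_X(\eps/8D)}\right\rceil,
\end{equation}
where $\sigma$ is an explicit function that does not depend on $f$. In Hilbert spaces one can take $K=4D^2(k+1)^2$ (Corollary~\ref{hilbert}). Conditions (C3) and (C4) are replaced by weaker ones, and a single rate serves all nondecreasing sequences $(\beta_n)$. We also give a version for Bregman functions that need not be differentiable (Theorem~\ref{bregman}).

Three results show that little more can be asked. In every uniformly convex space of dimension at least two, a rate of the form \eqref{goal} needs $K\ge\lfloor1/(20\delta_X(8\eps/D))\rfloor$ for small $\eps$, whatever the function $\sigma$ (Theorem~\ref{lower}). The numerical size of \eqref{goal} is also necessary: in $L^r$, with polynomial moduli and a linear $f$, the first stable index can be as large as $\exp\exp(c\,\eps^{-\max\{r,2\}})$, and our rate matches this up to the constant $c$ (Corollary~\ref{lr}). Finally, if $X$ is not uniformly convex then there is no uniform rate of any form (Theorem~\ref{necessary}).

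Section~\ref{sec:prelim} describes the setting and the plan of the proof, and collects the geometric and numerical lemmas. Section~\ref{sec:main} contains the rate, followed by the lower bounds. The proofs are direct and use no tools from logic.

\section{Preliminaries}\label{sec:prelim}

Let $X$ be a real Banach space with duality mapping
\[
\dual(x):=\{\xi\in X^*:\langle x,\xi\rangle=\|x\|^2=\|\xi\|^2\}.
\]
This mapping may be multi-valued. \emph{A starred letter such as $x^*$ always denotes an element of $\dual(x)$.} An operator $\op:X\to2^{X^*}$ is monotone if $\langle y-z,v-w\rangle\ge0$ for all $v\in\op(y)$ and $w\in\op(z)$. We assume that $\op$ is maximal monotone and that $S:=\op^{-1}(0)$ is nonempty. Given $(e_n)\subset X^*$, we call $(x_n)$ an \emph{orbit} if there are $y_n$, $x_n^*$ and $y_n^*$ such that for all $n$
\begin{equation}\label{bhppa}\tag{HPPA$^*$}
v_n:=\frac{x_n^*-y_n^*}{\beta_n}\in\op(y_n),\qquad x_{n+1}^*=\alpha_nx_0^*+(1-\alpha_n)(y_n^*+e_n).
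\end{equation}
In a Hilbert space this is exactly \eqref{hppa}. If $X$ is reflexive, then $\dual$ and $\dual+\beta\op$ are onto $X^*$ for every $\beta>0$ (Rockafellar \cite{rock70}; see \cite{sz} for an arbitrary reflexive norm). Orbits then exist from every initial point. Our upper bounds hold for all of them.

We keep (C1) and (C2), and replace (C3) and (C4) by
\begin{enumerate}
\item[(C3$'$)] $\liminf_n\sum_{i=n}^{n+L-1}\beta_i>0$ for some $L\ge1$;
\item[(C4$'$)] $\lim\rho_n=0$, where $\rho_0:=0$ and $\rho_{n+1}:=(1-\alpha_n)(\rho_n+\|e_n\|)$.
\end{enumerate}
By \cite[Lemma 2.5]{xu} and (C2), the last condition holds if $\sum\|e_n\|<\infty$ or if $\|e_n\|/\alpha_n\to0$. The four conditions are witnessed by $\N$-valued functions ${\rm a},{\rm A},{\rm B},{\rm L},{\rm E}$ and a real number $\mathcal E\ge0$ such that, for all real $t>0$ and all integers $m\ge0$, $\ell\ge1$:
\begin{enumerate}
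\item[(Q1)] $\alpha_n\le t$ for all $n\ge{\rm a}(t)$;
\item[(Q2)] ${\rm A}(m,t)\ge m$ and $\displaystyle\prod_{i=m}^{{\rm A}(m,t)-1}(1-\alpha_i)\le t$;
\item[(Q3)] ${\rm L}(m,\ell)\ge1$ and $\displaystyle\sum_{i=n}^{n+{\rm L}(m,\ell)-1}\beta_i\ge\ell\sum_{i=0}^m\beta_i$ for all $n\ge{\rm B}(m,\ell)$;
\item[(Q4)] $\rho_n\le\mathcal E$ for all $n$, and $\rho_n\le t$ for all $n\ge{\rm E}(t)$.
\end{enumerate}
We take these functions to be nondecreasing in $m$ and $\ell$ and nonincreasing in $t$. For a function $\N\to\N$, monotone means nondecreasing.

\begin{remark}\label{data}
The data of \cite{pinto} yield such functions. Conditions (Q1) and (Q2) restate (Q1) and (Q2$'$) of that paper. If instead one has a monotone $\vartheta$ with $\sum_{i\le\vartheta(k)}\alpha_i\ge k$, then ${\rm A}(m,t):=\max\{m,\vartheta(m+\lceil\ln(1+1/t)\rceil)+1\}$ satisfies (Q2). If $\sum\|e_i\|\le\mathcal E$ with $\mathcal E>0$, and $\sum_{i\ge m}\|e_i\|\le t/2$, then $\rho_n\le t$ for $n\ge{\rm A}(m,t/2\mathcal E)$. For (Q3) we record three cases, in which ${\rm b}$ is a monotone function with $\beta_n\le{\rm b}(n)$.
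\begin{enumerate}[(i)]
\item If ${\rm B}_0$ is monotone and $\beta_n\ge k$ for $n\ge{\rm B}_0(k)$, as in \cite{pinto}, take ${\rm L}:=1$ and ${\rm B}(m,\ell):={\rm B}_0(\ell(m+1){\rm b}(m))$.
\item If $\beta_n\ge\beta>0$ for all $n$, take ${\rm B}:=0$ and ${\rm L}(m,\ell):=\lceil\ell(m+1){\rm b}(m)/\beta\rceil$.
\item If $(\beta_n)$ is nondecreasing, take ${\rm B}(m,\ell):=m$ and ${\rm L}(m,\ell):=\ell(m+1)$. These do not depend on $(\beta_n)$.
\end{enumerate}
\end{remark}

The proof in \cite{pinto} turns an approximate projection into an approximate variational inequality, and this squares the accuracy. It also relies on resolvents being nonexpansive, which is not available for \eqref{bhppa}. We proceed as follows, with a function $H$ that equals $\|\cdot-x_0\|^2$ in Hilbert spaces.
\begin{enumerate}[ Step 1.]
\item \underline{A recursion driven by values of $H$:} The distance from $x_n$ to an approximate zero $z$ is controlled by $H(z)-H(x_{n+1})$. Differences of this kind appear in Saejung's treatment of Halpern's iteration in CAT(0) spaces \cite{saejung}.
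\item \underline{An alternative on blocks:} On a late block of indices, either the orbit moves, and the recursion gains a definite amount, or $H$ is bounded below along the block by almost its value at a resolvent point. This is a block version of the case distinction of Maing\'e \cite{mainge}, also used in \cite{at}. A telescoping sum takes the place of continuity of $\dual$.
\item \underline{Counting:} The values of $H$ at resolvent points lie in $[0,D^2]$, so one of any $K+1$ successive increments is at most $D^2/(K+1)$. The idea comes from Kohlenbach's rate for Browder's theorem \cite[Theorem 4.2]{k11}.
\end{enumerate}

\subsection{Uniform convexity and resolvent points}

We use Alber's functional \cite{alber}, and its value at the initial point:
\[
V(z,\xi):=\|z\|^2-2\langle z,\xi\rangle+\|\xi\|^2,\qquad H(z):=V(z,x_0^*).
\]
We have $V(x,x^*)=0$ and
\begin{equation}\label{Vbounds}
(\|z\|-\|\xi\|)^2\le V(z,\xi)\le(\|z\|+\|\xi\|)^2.
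\end{equation}
The function $\xi\mapsto V(z,\xi)-V(y,\xi)$ is affine, with linear part $-2\langle z-y,\xi\rangle$. Comparing its values at $y^*$ and at $\xi$ gives the three-point identity (cf.\ \cite{ct})
\begin{equation}\label{three}
V(z,y^*)=V(z,\xi)-V(y,\xi)+2\langle z-y,\xi-y^*\rangle.
\end{equation}

The modulus of convexity is
\[
\delta_X(t):=\inf\left\{1-\tfrac12\|x+y\|:\|x\|=\|y\|=1,\ \|x-y\|\ge t\right\}\qquad(0<t\le2),
\]
and $X$ is uniformly convex if $\delta_X$ is positive. Such spaces are reflexive and strictly convex. \emph{Whenever $\delta_X$ occurs, we assume $\dim X\ge2$.} We need the inequalities of Nordlander \cite{nordlander} and Figiel \cite{figiel} (see \cite[Proposition 1.2]{gh} for the constant):
\begin{equation}\label{figiel}
\delta_X(t)\le\frac{t^2}{4},\qquad \frac{\delta_X(s)}{s^2}\le13\,\frac{\delta_X(t)}{t^2}\qquad(0<s\le t\le2).
\end{equation}

For uniformly convex $X$ and $R>0$, we fix a nondecreasing function $\omega_R:\,]0,\infty[\,\to\,]0,\infty[$ such that for all $z,x,x^*$ and $t$
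\begin{equation}\label{U}\tag{U}
\|z\|\le R\ \land\ V(z,x^*)<\omega_R(t)\ \to\ \|z-x\|\le t.
\end{equation}
In a Hilbert space one can take $\omega_R(t)=t^2$. In general, estimates of the following type go back to Alber \cite{alber}. We include a proof, which does not use smoothness.

\begin{lemma}\label{omega}
If $X$ is uniformly convex, then $\omega_R(t):=\frac14R^2\delta_X(\min\{t/2R,1\})$ satisfies \eqref{U}.
\end{lemma}

\begin{proof}
We may assume $t\le2R$. Suppose that $r:=\|z\|\le R$ and $\|z-x\|>t$, and write $s:=\|x\|$. If $|r-s|\ge t/2$, then $V(z,x^*)\ge t^2/4\ge\omega_R(t)$ by \eqref{Vbounds} and \eqref{figiel}.

Otherwise $m:=\min\{r,s\}$ is positive. Put $u:=\|z/r-x/s\|$. From $\|z-x\|\le|r-s|+mu$ we get $mu\ge t/2$, and so $u\ge t/2R$. Moreover
\[
1+\langle z/r,x^*/s\rangle\le\|z/r+x/s\|\le2-2\delta_X(u).
\]
Hence, by \eqref{figiel},
\[
V(z,x^*)=(r-s)^2+2rs\bigl(1-\langle z/r,x^*/s\rangle\bigr)\ge4m^2\delta_X(u)\ge\frac{4m^2u^2}{13}\cdot\frac{\delta_X(t/2R)}{(t/2R)^2}\ge\frac{4R^2}{13}\delta_X(t/2R),
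\]
which is at least $\omega_R(t)$.
\end{proof}

For reflexive $X$ and each $\lambda>0$, we choose a \emph{resolvent point} $z_\lambda$ and $z_\lambda^*$ with
\[
w_\lambda:=\frac{x_0^*-z_\lambda^*}{\lambda}\in\op(z_\lambda).
\]

\begin{lemma}\label{resolvent}
If $v\in\op(y)$, then $H(z_\lambda)+V(y,z_\lambda^*)\le H(y)+2\lambda\langle y-z_\lambda,v\rangle$. In particular, $H(z_\lambda)+V(p,z_\lambda^*)\le H(p)$ for all $p\in S$.
\end{lemma}

\begin{proof}
By \eqref{three}, $V(y,z_\lambda^*)=H(y)-H(z_\lambda)+2\lambda\langle y-z_\lambda,w_\lambda\rangle$. By monotonicity, the last term does not decrease when $w_\lambda$ is replaced by $v$.
\end{proof}

The lower bounds start from two distant unit vectors, each of which is almost normed by the supporting functionals of the other.

\begin{lemma}\label{flat}
If $\delta_X(t)<\delta\le1/5$, then there are unit vectors $a,b$ and functionals $a^*,b^*$ with
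\[
\|a-b\|\ge t/2-3\delta,\qquad\langle b,a^*\rangle\ge1-5\delta,\qquad\langle a,b^*\rangle\ge1-5\delta.
\]
\end{lemma}

\begin{proof}
Take unit vectors $x,y$ with $\|x-y\|\ge t$ and $\frac12\|x+y\|\ge1-\delta$. Let $a':=(3x+y)/4$ and $b':=(x+3y)/4$. Since $\frac12(x+y)=\frac23a'+\frac13y$, we have $1-\frac32\delta\le\|a'\|\le1$, and the same holds for $b'$. The normalized vectors $a,b$ are therefore within $\frac32\delta$ of $a',b'$, which gives the first inequality. Since $b'=3a'-2x$, we have $\langle b',a^*\rangle\ge3\|a'\|-2\ge1-5\delta\ge0$. Dividing by $\|b'\|\le1$ gives the second inequality, and the third is symmetric.
\end{proof}

\subsection{Lemmas}

Each of the two halves of a step of the algorithm satisfies an identity.

\begin{lemma}\label{step}
For every orbit, every $z\in X$ and every $n\in\N$,
\begin{align}
V(z,y_n^*)&=V(z,x_n^*)-V(y_n,x_n^*)+2\beta_n\langle z-y_n,v_n\rangle,\label{half1}\\
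V(z,x_{n+1}^*)&=\alpha_n\bigl(H(z)-H(x_{n+1})\bigr)+(1-\alpha_n)\bigl(V(z,y_n^*)-V(x_{n+1},y_n^*)-2\langle z-x_{n+1},e_n\rangle\bigr).\label{half2}
\end{align}
\end{lemma}

\begin{proof}
The first is an instance of \eqref{three}. For the second, evaluate the affine function $\xi\mapsto V(z,\xi)-V(x_{n+1},\xi)$ at $x_{n+1}^*=\alpha_nx_0^*+(1-\alpha_n)(y_n^*+e_n)$.
\end{proof}

The next lemma replaces the quantitative forms of \cite[Lemma 2.5]{xu} used in \cite{pinto}. It allows the terms $r_n$ to be large infinitely often.

\begin{lemma}\label{blocks}
Let $U>0$, $0<\kappa\le C$, $M\in\N$ and $L\ge1$. Consider real sequences with $u_n\le U$, $r_n\le C$, $d_n\ge0$ and
\[
u_{n+1}\le(1-\alpha_n)(u_n-d_n)+\alpha_nr_n\qquad(n\in\N).
\]
Assume that every block $I=[n,n+L-1]$ with $n\ge M$ satisfies
\[
\sum_{i\in I}\alpha_i\le\frac{\kappa}{2C}\qquad\text{and}\qquad\Bigl(\max_{i\in I}d_i\ge\kappa\ \lor\ \max_{i\in I}r_i\le0\Bigr).
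\]
Then $u_n\le U\prod_{i=M+L}^{n-1}(1-\alpha_i)$ for all $n\ge M+L$.
\end{lemma}

\begin{proof}
Fix such a block and write $P_i:=\prod_{j=i}^{n+L-1}(1-\alpha_j)$ for $n\le i\le n+L$. As $\sum_{i\in I}\alpha_i\le1/2$, all $P_i$ lie in $[1/2,1]$. Unfolding the recursion gives
\[
u_{n+L}\le P_nu_n-\sum_{i\in I}P_id_i+\sum_{i\in I}P_{i+1}\alpha_ir_i.
\]
If some $d_i\ge\kappa$, then the first sum is at least $\kappa/2$ and the second is at most $\kappa/2$. If all $r_i\le0$, then the second sum is nonpositive. In both cases $u_{n+L}\le P_nu_n$.

Now let $n\ge M+L$, and let $n'\in[M,M+L-1]$ be congruent to $n$ modulo $L$. Applying the above to consecutive blocks, we get $u_n\le u_{n'}\prod_{i=n'}^{n-1}(1-\alpha_i)\le U\prod_{i=M+L}^{n-1}(1-\alpha_i)$.
\end{proof}

\section{Main results}\label{sec:main}

\subsection{The rate of metastability}

Unless stated otherwise, in this subsection $X$ is uniformly convex, $(x_n)$ is an orbit, and (Q1)--(Q4) hold. We fix $p\in S$ and a positive real number $D\ge\|x_0\|+\|p\|$, and put $N:=4D+2\mathcal E$. The first task is to bound all the points involved.

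\begin{lemma}\label{bounded}
For all $n\in\N$ and $\lambda>0$, we have $\|x_n\|,\|y_n\|\le N$, $H(z_\lambda)\le D^2$ and $\|z_\lambda\|\le2D$.
\end{lemma}

\begin{proof}
By \eqref{Vbounds}, $H(p)\le D^2$. The claims on $z_\lambda$ follow from Lemma~\ref{resolvent} and \eqref{Vbounds}.

By \eqref{half1} and monotonicity, $V(p,y_i^*)\le V(p,x_i^*)$ for all $i$. Fix $n$ and let $R:=\max_{i\le n}\|x_i-p\|$. By \eqref{half2},
\[
V(p,x_{i+1}^*)\le\alpha_iD^2+(1-\alpha_i)\bigl(V(p,x_i^*)+2R\|e_i\|\bigr)\qquad(i<n),
\]
and induction gives
\begin{equation}\label{Vp}
V(p,y_i^*)\le V(p,x_i^*)\le D^2+2R\rho_i\qquad(i\le n).
\end{equation}
By \eqref{Vbounds}, $R\le2\|p\|+\sqrt{D^2+2R\mathcal E}\le3D+R/2+\mathcal E$, so $R\le6D+2\mathcal E$. The right-hand side of \eqref{Vp} is then at most $(3D+2\mathcal E)^2$, and \eqref{Vbounds} gives $\|x_n\|,\|y_n\|\le N$.
\end{proof}

Identity \eqref{three}, with $\xi=z^*$ and with $\xi=x_0^*$, shows that $V(z,y^*)\le2\langle z-y,z^*-y^*\rangle$ and $H(y)-H(z)\le2\langle z-y,x_0^*-y^*\rangle$. Thus, whenever $y$ and $z$ are among the points $x_n,y_n,z_\lambda$,
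\begin{equation}\label{crude}
V(z,y^*)\le8N^2,\qquad|H(y)-H(z)|\le4N\|y-z\|,\qquad\text{and also}\qquad\|w_\lambda\|\le2N/\lambda.
\end{equation}

For $0<\eta\le N^2$ and $m\in\N$, define successively
\begin{equation}\label{sigma}
\begin{gathered}
\ell:=\left\lceil\frac{80N^4}{\eta^2}\right\rceil,\qquad L:={\rm L}(m,\ell),\qquad\kappa:=\min\left\{N^2,\ \omega_N\Bigl(\frac{\eta}{8NL}\Bigr)\right\},\\
M:=\max\left\{{\rm a}\Bigl(\frac{\kappa}{2N^2L}\Bigr),\ {\rm B}(m,\ell),\ {\rm E}\Bigl(\frac{\eta}{4NL}\Bigr)\right\},\qquad
\sigma_\eta(m):={\rm A}\Bigl(M+L,\frac{\eta}{8N^2}\Bigr).
\end{gathered}
\end{equation}
The function $\sigma_\eta$ is monotone. We also write $\lambda_m:=8N^2\eta^{-1}\sum_{i=0}^m\beta_i$. These numbers occur only in the proofs and do not enter the rate.

The central estimate says that an arbitrarily long stretch of the orbit is controlled by one increment of $H$.

\begin{proposition}\label{key}
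Let $0<\eta\le N^2$ and $m,m'\in\N$, and write $\lambda:=\lambda_m$, $\mu:=\lambda_{m'}$. If $\Delta\ge0$ and $H(z_\mu)-H(z_\lambda)\le\Delta$, then
\[
\forall n\in[\sigma_\eta(m),m']\ \left(V(z_\mu,x_n^*)\le\Delta+5\eta\right).
\]
\end{proposition}

\begin{proof}
Let $\ell,L,\kappa,M$ be as in \eqref{sigma}. We will apply Lemma~\ref{blocks} to
\begin{gather*}
d_n:=V(y_n,x_n^*)+V(x_{n+1},y_n^*),\qquad r_n:=H(z_\lambda)-H(x_{n+1})-2\eta,\\
u_n:=V(z_\mu,x_n^*)-\Delta-2\eta-4N\rho_n-\tau_n,\qquad\text{where }\tau_n:=\frac{8N^2}{\mu}\sum_{i<n}\beta_i.
\end{gather*}
Note that $r_n\le N^2$ and $u_n\le8N^2$. In Claims 1 and 2, $I=[n,n+L-1]$ is a block with $n\ge M$. By the choice of $M$,
\begin{equation}\label{small}
\sum_{i\in I}\alpha_i\le\frac{\kappa}{2N^2}\le\frac12\qquad\text{and}\qquad4N\sum_{i\in I}\rho_{i+1}\le\eta\le N^2.
\end{equation}

\medskip
\textbf{Claim 1:} There is $i\in I$ with $H(y_i)\ge H(z_\lambda)-\eta$.

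\textbf{Proof of Claim 1:} By Lemma~\ref{resolvent} and \eqref{half1},
\[
\beta_i\bigl(H(z_\lambda)-H(y_i)\bigr)\le2\lambda\beta_i\langle y_i-z_\lambda,v_i\rangle\le\lambda\bigl(V(z_\lambda,x_i^*)-V(z_\lambda,y_i^*)\bigr).
\]
By \eqref{half2} and $(1-\alpha_i)\|e_i\|\le\rho_{i+1}$,
\[
V(z_\lambda,x_{i+1}^*)\le V(z_\lambda,y_i^*)+\alpha_iN^2+4N\rho_{i+1}.
\]
Combine these inequalities and sum over $I$. The terms $V(z_\lambda,x_i^*)$ telescope, so \eqref{crude}, \eqref{small} and (Q3) give
\[
\sum_{i\in I}\beta_i\bigl(H(z_\lambda)-H(y_i)\bigr)\le10N^2\lambda=\frac{80N^4}{\eta}\sum_{i=0}^m\beta_i\le\eta\ell\sum_{i=0}^m\beta_i\le\eta\sum_{i\in I}\beta_i.
\]
Hence one of the differences is at most $\eta$.\hfill$\blacksquare$

\medskip
\textbf{Claim 2:} If $d_i<\kappa$ for all $i\in I$, then $r_i\le0$ for all $i\in I$.

\textbf{Proof of Claim 2:} By \eqref{U}, each of the $2L$ links of the chain $x_n,y_n,x_{n+1},\dots,y_{n+L-1},x_{n+L}$ has length at most $\eta/8NL$. By \eqref{crude}, the values of $H$ at any two points of the chain differ by at most $\eta$. Now use Claim 1.\hfill$\blacksquare$

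\medskip
\textbf{Claim 3:} For all $n\in\N$, $u_{n+1}\le(1-\alpha_n)(u_n-d_n)+\alpha_nr_n$.

\textbf{Proof of Claim 3:} By monotonicity and \eqref{crude},
\[
2\beta_n\langle z_\mu-y_n,v_n\rangle\le2\beta_n\langle z_\mu-y_n,w_\mu\rangle\le8N^2\beta_n/\mu=\tau_{n+1}-\tau_n.
\]
Moreover $H(z_\mu)-H(x_{n+1})\le r_n+\Delta+2\eta$. Lemma~\ref{step} therefore gives
\begin{align*}
V(z_\mu,x_{n+1}^*)&\le\alpha_n(r_n+\Delta+2\eta)+(1-\alpha_n)\bigl(V(z_\mu,x_n^*)-d_n+\tau_{n+1}-\tau_n+4N\|e_n\|\bigr)\\
&=\alpha_nr_n+(1-\alpha_n)(u_n-d_n)+\Delta+2\eta+4N\rho_{n+1}+(1-\alpha_n)\tau_{n+1},
\end{align*}
and the claim follows.\hfill$\blacksquare$

\medskip
Let $n\in[\sigma_\eta(m),m']$. Lemma~\ref{blocks}, with $C=N^2$ and $U=8N^2$, and (Q2) give $u_n\le\eta$. We have $4N\rho_n\le\eta$ because $n\ge M$, and $\tau_n\le\eta$ because $n\le m'$. The result follows from the definition of $u_n$.
\end{proof}

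We can now prove the main theorem.

\begin{theorem}\label{main}
Let $X$ be a uniformly convex Banach space, with functions $\omega_R$ satisfying \eqref{U}, and let $\op:X\to2^{X^*}$ be a maximal monotone operator with a zero $p$. Let $(x_n)$ be an orbit of \eqref{bhppa} whose parameters satisfy {\rm (Q1)--(Q4)}. Take a positive $D\ge\|x_0\|+\|p\|$ and put $N:=4D+2\mathcal E$. Then for every $\eps>0$ and every monotone $f:\N\to\N$,
\[
\exists n\le\Phi(\eps,f)\ \forall i,j\in[n,f(n)]\ \left(\|x_i-x_j\|\le\eps\right),
\]
where, with $\sigma_\eta$ as in \eqref{sigma},
\[
\Phi(\eps,f):=(\sigma_\eta\circ f)^{(K)}(\sigma_\eta(0)),\qquad K:=\left\lceil\frac{D^2}{\omega_{2D}(\eps/2)}\right\rceil,\qquad\eta:=\frac{D^2}{5(K+1)^2}.
\]
With the functions of Lemma~\ref{omega} and $\eps\le8D$, we have $K=\lceil1/\delta_X(\eps/8D)\rceil$.
\end{theorem}

\begin{proof}
Define $m_0:=0$, $n_j:=\sigma_\eta(m_j)$ and $m_{j+1}:=f(n_j)$. Since $m_0\le m_1$ and both functions are monotone, $n_0\le n_1\le\dots\le n_K=\Phi(\eps,f)$. Write $\zeta_j:=z_{\lambda_{m_j}}$. By Lemma~\ref{bounded},
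\[
\sum_{j=0}^K\bigl(H(\zeta_{j+1})-H(\zeta_j)\bigr)\le H(\zeta_{K+1})\le D^2.
\]
Choose $j\le K$ such that the $j$-th summand is at most $D^2/(K+1)$. By Proposition~\ref{key}, every $i\in[n_j,f(n_j)]$ satisfies
\[
V(\zeta_{j+1},x_i^*)\le\frac{D^2}{K+1}+\frac{D^2}{(K+1)^2}<\frac{D^2}{K}\le\omega_{2D}(\eps/2).
\]
As $\|\zeta_{j+1}\|\le2D$, \eqref{U} gives $\|x_i-\zeta_{j+1}\|\le\eps/2$ for all these $i$. Hence $n_j$ is $(\eps,f)$-stable.
\end{proof}

In the setting of \cite{pinto} the theorem takes the following form.

\begin{corollary}\label{hilbert}
Let $(x_n)$ be generated by \eqref{hppa} in a Hilbert space, and let $D\ge\|x_0-p\|$ be a positive integer. Assume {\rm (Q1)--(Q4)}, which hold under the hypotheses of \cite[Theorems 23 and 24]{pinto}. Then the conclusion of Theorem~\ref{main} holds for $\eps=1/(k+1)$ with $\omega_R(t)=t^2$ and
\[
K=4D^2(k+1)^2.
\]
If $(\beta_n)$ is nondecreasing, the rate can be chosen to depend only on ${\rm a},{\rm A},{\rm E},\mathcal E$ and $D$.
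\end{corollary}

\begin{proof}
The iteration \eqref{hppa} commutes with translations, so we may assume $x_0=0$. Apply Theorem~\ref{main} and Remark~\ref{data}.
\end{proof}

We also obtain the convergence theorems of \cite{kt} and \cite[Theorem 5.2]{akk} without their differentiability assumptions.

\begin{corollary}\label{convergence}
Let $X$ be uniformly convex and assume {\rm (C1), (C2), (C3$'$)} and {\rm (C4$'$)}. Then every orbit converges in norm to the minimizer $q$ of $H$ on $S$.
\end{corollary}

\begin{proof}
The set $S$ is closed and convex, and $H$ is continuous, coercive and strictly convex, so $q$ exists and is unique. As $\lambda\to\infty$ we have $w_\lambda\to0$, so by maximal monotonicity every weak cluster point of the bounded family $(z_\lambda)$ lies in $S$. Weak lower semicontinuity gives $\liminf H(z_\lambda)\ge H(q)$. By Lemma~\ref{resolvent}, $H(z_\lambda)+V(q,z_\lambda^*)\le H(q)$. Hence $H(z_\lambda)\to H(q)$, and $z_\lambda\to q$ by \eqref{U}.

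Let $0<\eta\le N^2$. By (C3$'$), $\lambda_m\to\infty$, so we can fix $m$ with $H(z_{\lambda_m})\ge H(q)-\eta$. Apply Proposition~\ref{key} with $\Delta=\eta$ and let $m'\to\infty$. This gives $V(q,x_n^*)\le6\eta$ for all $n\ge\sigma_\eta(m)$. By \eqref{U}, $x_n\to q$.
\end{proof}

The same argument applies to Bregman functions, the framework of \cite{pk}, and again no differentiability is required. Let $X$ be reflexive and let $h:X\to\R$ be convex and bounded on bounded sets, with $h(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. For the next theorem only, starred points denote subgradients $x^*\in\partial h(x)$, and
\[
V(z,\xi):=2\bigl(h(z)-\langle z,\xi\rangle+h^*(\xi)\bigr),
\]
where $h^*$ is the Fenchel conjugate. Take $D>0$ with $V(p,x_0^*)\le D^2$. Let $N\ge D$ bound $\|x\|$ and $\|x^*\|$ for all pairs with $V(p,x^*)\le D^2$. Such an $N$ exists, because $h^*(x^*)-\langle p,x^*\rangle\ge\|x^*\|-\sup_{\|y-p\|\le1}h(y)$ and $h(x)\le h(0)+\|x\|\|x^*\|$.

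\begin{theorem}\label{bregman}
In this setting, let $\omega$ be a positive nondecreasing function such that $V(z,x^*)<\omega(t)$ implies $\|z-x\|\le t$ whenever $\|x\|,\|z\|\le N$. Assume {\rm (Q1)--(Q3)} and $e_n=0$. Then the conclusion of Theorem~\ref{main} holds with the present $D$ and $N$, with ${\rm E}=0$, and with $\omega$ in place of $\omega_N$ and $\omega_{2D}$.
\end{theorem}

\begin{proof}
The operator $\partial h+\lambda\op$ is maximal monotone by the sum theorem \cite{rock70}. It is coercive, since $\langle z-p,z^*+\lambda w\rangle\ge h(z)-h(p)$ for $w\in\op(z)$. It is therefore surjective, and the points $z_\lambda$ exist.

As before, $V\ge0$, $V(x,x^*)=0$, and $V(z,\xi)-V(y,\xi)$ is affine in $\xi$ with linear part $-2\langle z-y,\xi\rangle$. So \eqref{three} and Lemmas~\ref{resolvent} and \ref{step} remain true. They show, as in \eqref{Vp}, that $V(p,x_n^*)$, $V(p,y_n^*)$, $V(p,z_\lambda^*)$ and $H(z_\lambda)$ are at most $D^2$. Hence the points $x_n,y_n,z_\lambda$ and their chosen subgradients have norm at most $N$, and \eqref{crude} follows. Apart from \eqref{U}, the proofs of Proposition~\ref{key} and Theorem~\ref{main} use nothing else.
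\end{proof}

\subsection{Optimality}

We return to the duality mapping. All orbits below have $x_0=0$ and $e_n=0$. Until Corollary~\ref{lr}, $X$ is uniformly convex with $\dim X\ge2$. We fix $D>0$ and $0<\eps\le D/256$, and put
\[
K_0:=\left\lfloor\frac1{20\,\delta_X(8\eps/D)}\right\rfloor,\qquad\theta:=\frac{\delta_X(\eps/16D)}{100}.
\]
By \eqref{figiel}, $K_0\ge2$ and $\theta\le\eps/20D$. We first construct points that alternate between two directions while their norms slowly increase, and operators that lead the orbit to these points.

\begin{lemma}\label{track}
There are $p_0,\dots,p_{K_0}\in X$ with $\|p_{j+1}-p_j\|\ge3\eps/2$ and the following property. Let $c_0,\dots,c_{K_0}>0$ satisfy $c_{j+1}\le c_j/2$, and put $c_{K_0+1}:=0$. Then there is a maximal monotone operator with a zero of norm $D$ such that each of its orbits satisfies $\|x_{n+1}-p_j\|<\eps/4$ whenever $j\le K_0$ and, for some $m<n$,
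\begin{enumerate}[\rm (a)]
\item $\alpha_{i-1}\le c_j\beta_i$ for all $i\in[m+1,n]$;
\item $\alpha_n\le\theta$ and $\prod_{i=m}^{n-1}(1-\alpha_i)\le\theta$;
\item $c_{j+1}\sum_{i=m+1}^n\beta_i\le\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{flat} with $t:=8\eps/D$ and $\delta:=2\delta_X(t)\le32\eps^2/D^2$. Let $\gamma:=1-5\delta$, so that $\gamma^{K_0}\ge1-5\delta K_0\ge1/2$. Define
\[
(p_j,p_j^*):=D\gamma^{K_0-j}(a,a^*)\quad\text{for even }j,\qquad(p_j,p_j^*):=D\gamma^{K_0-j}(b,b^*)\quad\text{for odd }j.
\]
Then
\[
\|p_{j+1}-p_j\|\ge\tfrac D2\bigl(\|a-b\|-5\delta\bigr)\ge2\eps-4D\delta\ge3\eps/2.
\]
For $l<j$ we have $\langle p_j-p_l,p_l^*\rangle\ge\|p_l\|(\gamma\|p_j\|-\|p_l\|)\ge0$. Thus the nonnegative, convex, $D$-Lipschitz function
\[
\psi_l(y):=\max\{0,\langle p_l-y,p_l^*\rangle\}
\]
vanishes at $p_j$ for all $j\ge l$. Let $\op$ be the subdifferential of $\sum_{l=0}^{K_0}c_l\psi_l$. It is maximal monotone, and $p_{K_0}$ is a zero of norm $D$. By \eqref{Vp} and \eqref{Vbounds}, $\|y_i\|\le2D$ for all $i$.

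Assume (a)--(c) and let $i\in[m+1,n]$. We have $0\in\partial\psi_l(p_j)$ for $l<j$, and $-sp_j^*\in\partial\psi_j(p_j)$ for all $s\in[0,1]$. By (a), there is therefore $w\in\op(p_j)$ with
\[
\left\|w+\frac{\alpha_{i-1}}{\beta_i}p_j^*\right\|\le D\sum_{l>j}c_l\le2Dc_{j+1}.
\]
By monotonicity and $\|p_j-y_i\|\le3D$,
\[
2\beta_i\langle p_j-y_i,v_i\rangle\le-2\alpha_{i-1}\langle p_j-y_i,p_j^*\rangle+12D^2c_{j+1}\beta_i.
\]
Since $x_i^*=(1-\alpha_{i-1})y_{i-1}^*$ and $V(p_j,\cdot)-V(y_i,\cdot)$ is affine,
\[
V(p_j,x_i^*)-V(y_i,x_i^*)\le\alpha_{i-1}\bigl(\|p_j\|^2-\|y_i\|^2\bigr)+(1-\alpha_{i-1})V(p_j,y_{i-1}^*).
\]
Add the last two inequalities and use \eqref{half1}. As $\|p_j\|^2-\|y_i\|^2-2\langle p_j-y_i,p_j^*\rangle=-V(y_i,p_j^*)\le0$, we obtain
\[
V(p_j,y_i^*)\le(1-\alpha_{i-1})V(p_j,y_{i-1}^*)+12D^2c_{j+1}\beta_i.
\]
Now $V(p_j,y_m^*)\le9D^2$, so (b) and (c) give $V(p_j,y_n^*)\le21D^2\theta<\frac14D^2\delta_X(\eps/16D)$. By Lemma~\ref{omega} with $R=D$, $\|y_n-p_j\|\le\eps/8$. Strict convexity forces $x_{n+1}=(1-\alpha_n)y_n$, so $\|x_{n+1}-y_n\|\le2D\theta\le\eps/10$. The result follows.
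\end{proof}

The number of iterations in Theorem~\ref{main} cannot be reduced below $K_0$, even when the parameters are fixed in advance and $\sigma_\eta$ is replaced by an arbitrary function.

\begin{theorem}\label{lower}
Let $(\alpha_n)$ satisfy {\rm (C1)} and {\rm (C2)}, and let $\inf\beta_n>0$. For every monotone $\sigma:\N\to\N$, there are a monotone $f:\N\to\N$ and a maximal monotone operator on $X$ with a zero of norm $D$ such that, for each of its orbits, no
\[
n\le(\sigma\circ f)^{(K_0-1)}(\sigma(0))
\]
is $(\eps,f)$-stable.
\end{theorem}

\begin{proof}
Start with $c_0:=1$ and $t_{-1}:=0$, and proceed as follows for $j=0,\dots,K_0$. Choose $m_j$ such that $\alpha_{i-1}\le c_j\beta_i$ for all $i>m_j$. Choose $s_j>\max\{t_{j-1},m_j+1\}$ such that (b) holds with $m=m_j$ for all $n\ge s_j-1$. Put $t_j:=\max\{s_j,\sigma(s_j)\}$. If $j<K_0$, choose $0<c_{j+1}\le c_j/2$ with $c_{j+1}\sum_{i\le t_j}\beta_i\le\theta$.

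For the operator of Lemma~\ref{track}, both $x_{s_j}$ and $x_{t_j}$ are at distance less than $\eps/4$ from $p_j$. Hence $\|x_{t_j}-x_{s_{j+1}}\|>\eps$ for $j<K_0$. For $n\le t_{K_0-1}$, define $f(n):=s_{j+1}$, where $j\ge0$ is least with $n\le t_j$. For larger $n$, define $f(n):=\max\{n,s_{K_0}\}$. Then $f$ is monotone and no $n\le t_{K_0-1}$ is $(\eps,f)$-stable.

Finally, $\sigma(0)\le t_0$ and $\sigma(f(t_j))=\sigma(s_{j+1})\le t_{j+1}$ for $j<K_0$. By induction, $(\sigma\circ f)^{(K_0-1)}(\sigma(0))\le t_{K_0-1}$.
\end{proof}

The next lower bound makes no assumption on the form of the rate. Write $\nu(s):=2^{(s\bmod9)}s$ and consider the parameters
\begin{equation}\label{param}
\alpha_n:=\frac1{\sqrt{n+2}},\qquad\beta_0:=\beta_1:=1,\qquad\beta_n:=2^{\nu(s)}\quad\text{for }2^s<n\le2^{s+1},\ s\in\N.
\end{equation}
They satisfy (C1)--(C3) with polynomial moduli, since $n/2\le\beta_n\le(n+1)^{256}$.

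\begin{theorem}\label{size}
Let $n_*:=\lceil4/\theta^2\rceil$ and $f(n):=2^{10}(n+n_*)$. There is a maximal monotone operator on $X$ with a zero of norm $D$ such that, for each of its orbits with the parameters \eqref{param}, every $(\eps,f)$-stable $n$ satisfies
\[
n+n_*>2^{16^{K_0-1}}.
\]
\end{theorem}

\begin{proof}
Take the operator of Lemma~\ref{track} for $c_j:=2^{-16^j}$, $j\le K_0$. We claim that for $j\le K_0$
\begin{equation}\label{octave}
2^s\ge n_*\ \land\ 16^j\le\nu(s)\le4\cdot16^j\ \to\ \|x_{2^{s+1}+1}-p_j\|<\eps/4.
\end{equation}
We check (a)--(c) for $m=2^s$ and $n=2^{s+1}$. For (a), $c_j\beta_i\ge1$ on $[m+1,n]$. For (b), $\alpha_n\le2^{-s/2}\le\theta$, and the product is at most $\exp(-2^{s/2}/2)\le2\cdot2^{-s/2}\le\theta$. The left-hand side of (c) is at most $2^{s+\nu(s)-16^{j+1}}\le2^{s-3\nu(s)}\le2^{-s}\le\theta$. This proves \eqref{octave}.

Now let $n$ be any index with $n+n_*\le2^{16^{K_0-1}}$, and put $s_0:=\lceil\log_2(n+n_*)\rceil\ge9$. Choose $j\le K_0-1$ with $16^{j-1}<s_0\le16^j$, and then $r\in\{0,\dots,4\}$ with $16^j\le2^rs_0<2\cdot16^j$. Let $s,s'\in[s_0,s_0+8]$ be congruent to $r$ and $r+4$ modulo $9$, respectively. Since $s,s'\le2s_0$, \eqref{octave} applies to $(s,j)$ and to $(s',j+1)$. The iterates with indices $2^{s+1}+1$ and $2^{s'+1}+1$ are thus more than $\eps$ apart. Both indices lie in $[n,2^{s_0+9}+1]\subset[n,f(n)]$, so $n$ is not stable.
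\end{proof}

\begin{corollary}\label{lr}
Let $X$ be an $L^r$-space of dimension at least two, $1<r<\infty$, and let $D=1$. Use the parameters \eqref{param} and the function $f$ of Theorem~\ref{size}. Let $\Phi_{\rm opt}(\eps)$ be the supremum of the least $(\eps,f)$-stable index, over all maximal monotone operators with a zero in the unit ball. Then, as $\eps\to0$,
\[
\log\log\Phi_{\rm opt}(\eps)\asymp\log\log\Phi(\eps,f)\asymp\eps^{-\max\{r,2\}},
\]
where $\Phi$ is the rate of Theorem~\ref{main} for the moduli given in the proof.
\end{corollary}

\begin{proof}
Here $\delta_X(t)\asymp t^{\max\{r,2\}}$ \cite{hanner}. So $K$ and $K_0$ have order $\eps^{-\max\{r,2\}}$, and $n_*$ is polynomial in $1/\eps$. Theorem~\ref{size} gives the lower bound.

For the upper bound, take $\omega_R$ from Lemma~\ref{omega} and
\[
{\rm a}(t)=\lceil t^{-2}\rceil,\quad{\rm A}(m,t)=m+\lceil(m+1)/t\rceil,\quad{\rm L}=1,\quad{\rm B}(m,\ell)=2\ell(m+1)^{257},\quad{\rm E}=\mathcal E=0.
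\]
Condition (Q2) holds because $\alpha_n\ge1/(n+2)$. By \eqref{sigma}, there is $C>1$, independent of $\eps$, with $\sigma_\eta(0)\le\eps^{-C}$ and $\sigma_\eta(f(n))\le\max\{n,1/\eps\}^C$. Hence $\Phi_{\rm opt}(\eps)\le\Phi(\eps,f)\le(1/\eps)^{C^{K+1}}$.
\end{proof}

It remains to show that uniform convexity is necessary. The following theorem covers, in particular, those spaces that are reflexive, smooth and strictly convex, where orbits are unique.

\begin{theorem}\label{necessary}
Let $X$ be a Banach space that is not uniformly convex, and let $(\alpha_n)$, $(\beta_n)$ satisfy {\rm (C1), (C2)} and {\rm (C3$'$)}. Then there are $\eps>0$ and a monotone $f$ with the following property. For every $M\in\N$, some maximal monotone operator on $X$ with a zero of norm $1$ has an orbit, with $x_0=0$ and $e_n=0$, for which no $n\le M$ is $(\eps,f)$-stable.
\end{theorem}

\begin{proof}
Fix $t>0$ with $\delta_X(t)=0$ and put $\eps:=t/8$. Consider the orbit of the operator $r\mapsto r-1$ on $\R$, given by
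\[
s_0:=0,\qquad r_n:=\frac{s_n+\beta_n}{1+\beta_n},\qquad s_{n+1}:=(1-\alpha_n)r_n.
\]
We have $0<r_n<1$, and both sequences tend to $1$ by Corollary~\ref{convergence}. So there are $l_0<l_1<\cdots$ such that the numbers $r_{l_i}$ are pairwise distinct and $s_{l_i+1}\ge1-\eps/2$. Define $f(n):=l_{n+1}+1$.

Given $M$, let $T:=f(M)$. Take $a,b,a^*,b^*$ from Lemma~\ref{flat}, with $0<\delta\le\eps/3$ still to be chosen, so that $\|a-b\|\ge3\eps$. Let $(g_n,g_n^*):=(b,b^*)$ if $r_n=r_{l_i}$ for some odd $i$, and $(g_n,g_n^*):=(a,a^*)$ otherwise. Put $x_0:=0$ and, for $n\le T$,
\[
(y_n,y_n^*):=r_n(g_n,g_n^*),\qquad(x_{n+1},x_{n+1}^*):=s_{n+1}(g_n,g_n^*),\qquad v_n:=\frac{x_n^*-y_n^*}{\beta_n}.
\]
As $\delta\to0$, all the pairings $\langle g_i,g_j^*\rangle$ and $\langle a,g_j^*\rangle$ tend to $1$. Since $(s_n-r_n)/\beta_n=r_n-1$, we get for $i,j\le T$
\[
\langle y_i-y_j,v_i-v_j\rangle\to(r_i-r_j)^2,\qquad\langle y_i-a,v_i\rangle\to(r_i-1)^2>0.
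\]
If $r_i=r_j$, then $y_i=y_j$ and the first pairing is zero. For small $\delta$, the finite set $G:=\{(y_n,v_n):n\le T\}\cup\{(a,0)\}$ is therefore monotone. We fix such a $\delta$.

We now continue the finite sequence to an orbit. Restrict all functionals to $Y:={\rm span}\{a,b\}$ and extend the restriction of $G$ to a maximal monotone operator on $Y$. Since $Y$ is reflexive, the iteration can be continued in $Y$, with $x_{n+1}=(1-\alpha_n)y_n$ at each step. For $n>T$, extend $y_n^*$ to $X$ without changing its norm, and set $x_{n+1}^*:=(1-\alpha_n)y_n^*$. Pairings with points of $Y$ are unchanged, so the resulting set $\{(y_n,v_n):n\in\N\}\cup\{(a,0)\}$ is monotone in $X\times X^*$. Any maximal monotone extension of it has the zero $a$ and the orbit $(x_n)$.

For $n\le M$, the interval $[n,f(n)]$ contains $l_n+1$ and $l_{n+1}+1$. One of the two corresponding iterates is within $\eps/2$ of $a$, and the other is within $\eps/2$ of $b$. Their distance is at least $2\eps$, so $n$ is not stable.
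\end{proof}

\begin{finalremarks}\hfill\\
\indent For a counterfunction $f$ that is not monotone, apply Theorem~\ref{main} to $n\mapsto\max_{i\le n}f(i)$.

Condition (C3$'$) is the weakest condition on the step sizes under which Theorem~\ref{thm:xu} holds for all weights satisfying (C1) and (C2). Indeed, suppose that it fails. Then there are disjoint blocks $I_L$ of length $L=2,3,\dots$ with $\sum_{i\in I_L}\beta_i\le1/L$. Let $\alpha_n:=1/L$ on $I_L$ and $\alpha_n:=1/(n+2)$ elsewhere, so that (C1) and (C2) hold. For $\op=Id$ on $\R$, $x_0=1$ and no errors, we have $1-x_{n+1}\le(1-\alpha_n)(1-x_n)+\beta_n$. At the ends of the blocks this gives $\limsup x_n\ge1-1/e$, whereas $S=\{0\}$.

Our upper and lower bounds on the number of iterations agree up to absolute constants, one of which is inside the argument of $\delta_X$. We have not tried to optimize them. Outside Hilbert spaces, monotone and accretive operators form different classes, and we make no claim about the rates of \cite{k20} for the latter.
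\end{finalremarks}

\end{document}
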